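# Optimality of Neural Tangent Kernel Weights Among All Adaptive Weightings of a Physics-Based Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A physics-informed neural network (PINN) is trained on a weighted sum of residuals, and many rules have been proposed for adapting the weights. Weights derived from the neural tangent kernel (NTK) are a standard heuristic, and Hirsch and Pichi asked which weights are optimal. We answer this question for gradient descent with resampled collocation points in the kernel regime, measuring performance by the time average of a scale-invariant loss. The competitors are all adaptive rules, including those which use negative or unbounded weights and know the exact solution. With one sample per step, we determine the smallest loss that any rule can attain, up to a factor $1+o(1)$ and uniformly in the data of the equation. The NTK weights come within the sharp factor $4/3$ of this value. When the network can represent the solution, they are the unique minimizer of the total loss. No lower bound on the spectrum of the kernel operator is needed. We extend the comparison to minibatches, to fast convergence rates, to moving kernels near a solution, and to trace weights computed from a moving average of sketches.

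## 1 Introduction

The usual way to minimize several objectives at once is to attach a weight to each and run gradient descent on the sum. A physics-informed neural network (PINN) [3] is trained in this way. Its objectives are the residuals of a partial differential equation (PDE) and of its boundary and initial conditions. These residuals respond to the network parameters on very different scales, so the weights can decide whether training succeeds.

Wang, Yu and Perdikaris [2] proposed to take the weights from the *neural tangent kernel* (NTK) [4], the Gram matrix $K$ of the residual gradients. The weight matrix $K^{-1}$ would make all residuals decay at the same rate, and the reciprocal traces of the diagonal blocks of $K$ are a cheap substitute. Hirsch and Pichi [1] studied the time-averaged residual under such weights, estimated the traces by sketching, and trained with collocation points resampled at every step. They left the identification of the optimal weights as an open problem.

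This problem contains two questions. First, how much can any weighting rule achieve? A rule may give each point its own weight and may react to the whole history of training. The predictor step of [1] shows how large this class is, since signed weights can produce an arbitrary combination of the residual gradients. Second, how close to the best rule are the NTK weights, which do not even depend on the residuals?

We answer both questions for resampled points in the kernel regime. Let $\mathcal L$ be the mean squared residual after each equation has been normalized by its gradient, let $\rho_0$ be the normalized initial residual, and let $\mathcal K$ be the normalized NTK operator. With one sample per step, Theorems 1 and 2 give

$$
\inf_{\text{all rules}}\ \sum_{t<T}\mathbb E\,\mathcal L(\theta_t)=(1+o(1))\,V_T,
\qquad
\sum_{t<T}\mathbb E\,\mathcal L(\theta_t^{\mathrm{NTK}})\le \frac43\,V_T,
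\qquad
V_T=\Big\langle \rho_0,\frac{\tanh(T\mathcal K)}{\mathcal K}\rho_0\Big\rangle .
$$

The error term tends to zero as $T\to\infty$ and does not depend on $\rho_0$. Asymptotically, then, no rule lowers the time-averaged loss of the NTK weights by more than 25%, on any individual problem. In particular, reweighting cannot remove spectral bias from this loss.

The reason is the noise of resampling. A large weight moves the parameters faster along the slow eigenvectors of the kernel, but it also injects noise into the fast ones. The cost of this noise turns out to be the diagonal of the NTK, however the later weights are chosen. This explains why diagonal entries and traces are the right quantities to invert, although the kernel itself is far from diagonal.

*Outline.* Section 1.1 reviews related work, and Section 2 defines the loss and the class of rules. Section 3 contains the optimality results. Section 4 treats sketched trace weights and large batches. Section 5 works out two examples, and Section 6 discusses the limits of the results.

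### 1.1 Literature Review

Adaptive weights for PINNs have been built from gradient sizes [5], NTK traces [1, 2], the NTK diagonal [9], ascent on the loss [6], residual histories [7], and temporal causality [8]. Such rules are mostly compared by experiment, as in [10]. Recent convergence theorems for wide PINNs [14, 15] do not compare weighting rules with one another.

Optimal *fixed* weights have been studied through error bounds [11] and through the condition number of the weighted problem [12]. For a given matrix, a nearly optimal diagonal scaling can be computed by the methods of [13]. These works do not bound what adaptive weights can do.

In the kernel regime, a step with weights $K^{-1}$ is a step of the randomized Kaczmarz method [16], also called normalized least mean squares. Our loss and our minibatch learning rate come from the analysis of Richtárik and Takáč [17]. Cesa-Bianchi, Long and Warmuth [18] and Hassibi, Sayed and Kailath [19] proved optimality properties of such methods in the *worst case* over data. Berthier, Bach and Gaillard [20] found the polynomial rates of constant-step stochastic gradient descent in the noiseless model. Our upper bounds adapt arguments from these papers.

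Our class of rules is that of the omniscient teacher of Liu et al. [21], who choose the label of each random example and study the resulting speedups. Learning rates have been treated as controls in [22], and Riccati equations for systems with random coefficients are classical [23]. To our knowledge, the new contributions here are the lower bound for every problem and every adaptive rule, its sharp asymptotic value, and the resulting optimality of the NTK weights.

## 2 Neural Tangent Kernel and Weighting Rules

We first describe the residual and the loss, and then the rules that will be compared.

### 2.1 Physics-Informed Loss with Resampled Points

Consider a linear problem $\mathcal Du=f$ in $\Omega$ with $\mathcal Bu=g$ on $\partial\Omega$. The model $u_\theta$ has parameters in a separable Hilbert space $\mathcal H$. Samples $x$ are drawn from a probability measure $\mu$ on a space $\mathcal X$, and each has a residual $\mathcal R(\theta;x)\in\mathbb R^n$.

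In the basic case $n=1$, the space $\mathcal X$ is the disjoint union of the domain and its boundary, and $\mathcal R$ equals $\mathcal Du_\theta-f$ on the first part and $\mathcal Bu_\theta-g$ on the second. Taking $n>1$ covers systems of equations. It also lets us regard a whole set of collocation points as one sample.

Except in Section 3.3, we work in the *kernel regime*

$$
\mathcal R(\theta;x)=\mathcal R(\theta_0;x)+J(x)(\theta-\theta_0),\qquad J(x):\mathcal H\to\mathbb R^n .
\tag{1}
$$

This is exact for random feature models and other models that are linear in their parameters. It is also the infinite-width model from which the NTK weights were derived [2]. The NTK of the sample is $K(x)=J(x)J(x)^*$, which we assume to be invertible. For $n=1$ this only says that the gradient is nonzero. Define

$$
\Psi(x)=J(x)^*K(x)^{-1/2},\qquad \rho_\theta(x)=K(x)^{-1/2}\mathcal R(\theta;x),
$$

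so that $\Psi(x):\mathbb R^n\to\mathcal H$ is an isometry. We measure performance by

$$
\mathcal L(\theta)=\|\rho_\theta\|^2=\int \mathcal R(\theta;x)^\top K(x)^{-1}\mathcal R(\theta;x)\,d\mu(x).
\tag{2}
$$

Norms and inner products of functions are those of $L^2=L^2(\mu;\mathbb R^n)$. The integrand in (2) is the squared distance from $\theta$ to the set of parameters that satisfy the equations at $x$. Hence $\mathcal L$ does not change when an equation is multiplied by a constant. Corollary 1 and Theorem 4 address other ways of measuring performance.

Define $S:\mathcal H\to L^2$ by $(Sv)(x)=\Psi(x)^*v$, so that $\rho_\theta-\rho_v=S(\theta-v)$, and set

$$
\mathcal K=SS^*,\qquad G=S^*S=\int\Psi\Psi^*\,d\mu .
$$

The operator $\mathcal K$ is the normalized NTK. Both operators have spectrum in $[0,1]$ and trace $n$, and they have the same nonzero eigenvalues.

### 2.2 Neural Tangent Kernel Weights and General Rules

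At step $t$ we draw $b$ independent samples $x_{t,1},\dots,x_{t,b}$ from $\mu$. With the learning rate absorbed into the weights $\Lambda_t(x)\in\mathbb R^{n\times n}$, the update is

$$
\theta_{t+1}=\theta_t-\sum_{j=1}^b J(x_{t,j})^*\Lambda_t(x_{t,j})\,\mathcal R(\theta_t;x_{t,j}).
$$

In terms of $c_t(x)=K(x)^{1/2}\Lambda_t(x)\mathcal R(\theta_t;x)$, this reads

$$
\theta_{t+1}=\theta_t-\Delta_t,\qquad \Delta_t=\sum_{j=1}^b\Psi(x_{t,j})\,c_t(x_{t,j}).
\tag{3}
$$

Let $(\mathcal F_t)$ be a filtration such that $\mathcal F_t$ contains the earlier samples and is independent of the samples of step $t$. We write $\mathbb E_t$ for the conditional expectation given $\mathcal F_t$, and $\rho_t=\rho_{\theta_t}$.

A **rule** is any sequence of $\mathcal F_t$-measurable random functions $c_t\in L^2$ with $\mathbb E\|c_t\|^2<\infty$. The weight of a sample may therefore depend on that sample, on the past, on the time horizon, and on complete knowledge of the problem. It may have any sign and size. Weights that depend on other points of the same batch, or that couple them, are included by treating the batch as one sample with its own loss (2).

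The **NTK weights** with learning rate $\eta$ are

$$
\Lambda_t(x)=\eta K(x)^{-1},\qquad\text{that is,}\qquad c_t=\eta\rho_t .
\tag{4}
$$

If the sample is a set of points, these are the ideal matrix weights discussed in [1]. If it is a single point, they are the reciprocal diagonal entries of the NTK. Suppose in addition that $K(x)$ is constant on each loss term. Then (4) gives term $i$ the weight $\eta b_i/\operatorname{Tr}K_{ii}$, where $K_{ii}$ is the NTK block of its $b_i$ points. For equal $b_i$, these are the trace weights of [1, 2] up to a common factor.

The *cumulative loss* of a rule, and the benchmark with which we compare it, are

$$
\mathcal C_T=b\sum_{t=0}^{T-1}\mathbb E\,\mathcal L(\theta_t),
\qquad
V_N(\rho)=\Big\langle\rho,\frac{\tanh(N\mathcal K)}{\mathcal K}\rho\Big\rangle .
$$

Thus $\mathcal C_T/(bT)$ is the time-averaged loss. Quotients such as $\tanh(Ns)/s$ are extended to $s=0$ by continuity. We abbreviate $V_N=V_N(\rho_0)$, which is nondecreasing in $N$, and we put

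$$
\Gamma=1+(b-1)\|G\| .
$$

Note that $b\|G\|\le\Gamma$, and that $\Gamma=1$ when $b=1$. For $n=1$, we have $\Gamma\le2$ whenever $b$ is at most the effective rank $\operatorname{Tr}G/\|G\|$.

## 3 Optimality Analysis

The following assumption is in force throughout, except in Section 3.3.

**Assumption 1 (Kernel Assumptions).**

1. The residual has the form (1), $K(x)$ is invertible almost surely, and $\mathcal L(\theta_0)<\infty$.
2. Almost surely, $\Psi(x)$ belongs to a fixed compact set of operators.

The second condition always holds at finite width. At infinite width it holds if $\mathcal X$ is compact, $J$ is continuous, and $K$ is invertible everywhere. We assume neither a spectral gap nor that the model can represent the solution.

**Lemma 1 (Uniform Spectral Tail).** *The function $\delta(s)=\operatorname{ess\,sup}_x\|\mathbf 1_{[0,s)}(G)\Psi(x)\|^2$ tends to $0$ as $s\downarrow0$.*

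*Proof.* See Appendix A. ∎

For $n=1$, the number $\delta(s)$ is the largest fraction of a diagonal entry of the normalized NTK that comes from eigenvalues below $s$.

**Lemma 2 (One-Step Identities).** *Let $h:[0,1]\to[0,\infty)$ be bounded and measurable, and put $p(s)=s\,h(s)$ and $W(\rho)=\langle\rho,h(\mathcal K)\rho\rangle$. For every rule,*

$$
\begin{aligned}
\mathbb E_tW(\rho_{t+1})={}&W(\rho_t)-2b\langle p(\mathcal K)\rho_t,c_t\rangle
+b\int\langle\Psi c_t,p(G)\Psi c_t\rangle\,d\mu\\
&+b(b-1)\langle S^*c_t,p(G)S^*c_t\rangle .
\end{aligned}
\tag{5}
$$

*Moreover, for every $v\in\mathcal H$,*

$$
\mathbb E_t\|\theta_{t+1}-v\|^2\le\|\theta_t-v\|^2-2b\langle c_t,\rho_t-\rho_v\rangle+b\Gamma\|c_t\|^2,
\tag{6}
$$

*with equality if $b=1$.*

*Proof.* Given $\mathcal F_t$, the summands of $\Delta_t$ are independent with mean $S^*c_t$. Hence $\mathbb E_t\Delta_t=bS^*c_t$, and for bounded self-adjoint $P$,

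$$
\mathbb E_t\langle\Delta_t,P\Delta_t\rangle=b\int\langle\Psi c_t,P\Psi c_t\rangle\,d\mu+b(b-1)\langle S^*c_t,PS^*c_t\rangle .
$$

For (5), expand $W(\rho_t-S\Delta_t)$ and use $S^*h(\mathcal K)S=p(G)$. For (6), expand $\|\theta_t-v-\Delta_t\|^2$, take $P=I$, and use $\|S^*c_t\|^2\le\|G\|\|c_t\|^2$. ∎

We can now determine what the best rule achieves. The proof constructs a subsolution and a supersolution of the dynamic programming equation.

**Theorem 1 (Optimal Loss over All Rules).** *Let $\varepsilon\in(0,1)$, choose $s_\varepsilon\in(0,1]$ with $\delta(s_\varepsilon)\le\varepsilon$, and set*

$$
k_0=\Big\lceil\frac{\log(1/\varepsilon)}{b\,s_\varepsilon}\Big\rceil,\qquad T_\varepsilon=\frac{k_0}{\varepsilon}.
$$

*For every initial residual, every rule, and every $T\ge T_\varepsilon$,*

$$
\mathcal C_T\ge(1-\varepsilon)^3\,V_{bT}.
\tag{7}
$$

*If $b=1$ and $T\ge2$, there is a rule with*

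$$
\mathcal C_T\le\max\Big\{\frac{T}{T-\log T},\frac{T+1}{T-1}\Big\}V_T .
\tag{8}
$$

*In particular, for $b=1$ the infimum of $\mathcal C_T$ over all rules is $(1+o(1))V_T$, uniformly in $\rho_0$.*

*Proof.* For the lower bound, let $a_k=(1-\varepsilon)(1-e^{-bs_\varepsilon k})$ and $a=a_{k_0}$, so that $(1-\varepsilon)^2\le a\le1-\varepsilon$. Define

$$
p_k=a_k\mathbf 1_{[s_\varepsilon,1]}\quad(0\le k\le k_0),
\qquad
p_{k_0+j}=a\,g_j\quad(j\ge0),
\qquad
g_j(s)=\begin{cases}\tanh(bjs),&s<s_\varepsilon,\\ 1,&s\ge s_\varepsilon.\end{cases}
$$

The two definitions agree at $k=k_0$. Let $h_k(s)=p_k(s)/s$ and $W_k(\rho)=\langle\rho,h_k(\mathcal K)\rho\rangle$. We claim that every rule satisfies

$$
b\|\rho_t\|^2+\mathbb E_tW_k(\rho_{t+1})\ge W_{k+1}(\rho_t)\qquad\text{for all }t,k\ge0 .
\tag{9}
$$

For $k=0$, this holds because $W_0=0$ and $h_1\le a_1/s_\varepsilon\le b$.

For $k\ge1$, the function $p_k$ is nonnegative and equals $p_k(1)>0$ on $[s_\varepsilon,1]$. By the choice of $s_\varepsilon$, almost every $x$ satisfies

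$$
\Psi(x)^*p_k(G)\Psi(x)\succeq\tau_kI,\qquad \tau_k=(1-\varepsilon)\,p_k(1).
$$

We drop the last term of (5) and minimize over $c_t$ to obtain

$$
\mathbb E_tW_k(\rho_{t+1})\ge W_k(\rho_t)-2b\langle p_k(\mathcal K)\rho_t,c_t\rangle+b\tau_k\|c_t\|^2
\ge W_k(\rho_t)-\frac b{\tau_k}\|p_k(\mathcal K)\rho_t\|^2 .
$$

By the spectral theorem, (9) now follows from the scalar inequality

$$
h_{k+1}(s)-h_k(s)\le b\Big(1-\frac{p_k(s)^2}{\tau_k}\Big),\qquad s\in[0,1].
\tag{10}
$$

Suppose first that $k<k_0$. For $s<s_\varepsilon$, inequality (10) reads $0\le b$. For $s\ge s_\varepsilon$, its right side equals $be^{-bs_\varepsilon k}$, and its left side is at most $(a_{k+1}-a_k)/s_\varepsilon\le be^{-bs_\varepsilon k}$.

Suppose next that $k=k_0+j$. Since $a\le1-\varepsilon$, we have $p_k^2/\tau_k\le g_j^2$. The left side of (10) vanishes for $s\ge s_\varepsilon$. For $s<s_\varepsilon$ it is at most $b(1-g_j^2)$, because $\tanh$ is concave on $[0,\infty)$ with derivative $1-\tanh^2$. This proves (10), and hence (9).

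Take $k=T-1-t$ in (9), take expectations, and sum over $t<T$. This gives $\mathcal C_T\ge W_T(\rho_0)$. By concavity again,

$$
p_T(s)\ge a\tanh\big(b(T-k_0)s\big)\ge a\Big(1-\frac{k_0}T\Big)\tanh(bTs)\ge(1-\varepsilon)^3\tanh(bTs),
$$

which proves (7).

For the upper bound, let $b=1$ and $\sigma=(\log T)/(2T)\in(0,\frac12)$. Redefine

$$
p_k(s)=\begin{cases}\tanh\big(ks/(1-2\sigma)\big),&s<\sigma,\\ 1,&s\ge\sigma,\end{cases}
$$

with $h_k$ and $W_k$ as before. For $s<\sigma$, put $y=s/(1-2\sigma)$. The addition formula and the bound $\tanh y\ge y/(1+y)$ from Appendix B give

$$
p_{k+1}-p_k=\frac{(1-p_k^2)\tanh y}{1+p_k\tanh y}\ge\frac{y}{1+2y}(1-p_k^2)\ge s\,(1-p_k^2).
$$

Hence $h_{k+1}\ge h_k+1-p_k^2$ on all of $[0,1]$.

Use the rule $c_t=p_k(\mathcal K)\rho_t$ with $k=T-1-t$. Since $p_k(G)\preceq I$, identity (5) yields

$$
\|\rho_t\|^2+\mathbb E_tW_k(\rho_{t+1})\le\|\rho_t\|^2+W_k(\rho_t)-\|p_k(\mathcal K)\rho_t\|^2\le W_{k+1}(\rho_t).
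$$

Summing gives $\mathcal C_T\le W_T(\rho_0)$. Finally, $p_T(s)\le\max\{(1-2\sigma)^{-1},\coth(T\sigma)\}\tanh(Ts)$, which gives (8). ∎

**Remark 1.** The time $T_\varepsilon$ involves only the leading eigenvalues, namely those that carry a fraction $1-\varepsilon$ of the NTK diagonal. It does not depend on the data of the PDE or on the relative scales of the loss terms.

**Remark 2.** The requirement $\mathbb E\|c_t\|^2<\infty$ excludes nothing of interest. We have $\|S\Psi(x)y\|^2\ge(1-\varepsilon)s_\varepsilon|y|^2$, and a sum of independent copies of a random vector has at least the second moment of one copy. A step that violates the requirement therefore makes $\mathbb E\,\mathcal L(\theta_t)$ or $\mathbb E\,\mathcal L(\theta_{t+1})$ infinite.

The rule that attains (8) needs the whole residual function and the spectral decomposition of the kernel. The NTK weights need neither, and they lose only a small constant.

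**Theorem 2 (Near-Optimality of NTK Weights).** *The weights (4) with $\eta=1/(2\Gamma)$ satisfy, for every $T\ge1$,*

$$
\mathcal C_T^{\mathrm{NTK}}\le\tfrac43\,\Gamma\,V_{bT/\Gamma}.
\tag{11}
$$

*Consequently, for every initial residual, every rule, and every $T\ge T_\varepsilon$,*

$$
\mathcal C_T^{\mathrm{NTK}}\le\frac{4\Gamma}{3(1-\varepsilon)^3}\;\mathcal C_T .
$$

*Proof.* Sum (6) with $v=\theta_0$ and $c_t=\eta\rho_t$ to obtain

$$
\eta(2-\eta\Gamma)\,\mathcal C_T^{\mathrm{NTK}}\le2\langle z,\rho_0\rangle-\mathbb E\|\theta_T-\theta_0\|^2,
\qquad z=\eta b\sum_{t<T}\mathbb E\rho_t .
\tag{12}
$$

The mean residual is $\mathbb E\rho_t=(I-\eta b\mathcal K)^t\rho_0$. Therefore $z=q(\mathcal K)\rho_0$ with $q(s)=\big(1-(1-\eta bs)^T\big)/s$. Since $\mathbb E\theta_T-\theta_0=-S^*z$, Jensen's inequality gives $\mathbb E\|\theta_T-\theta_0\|^2\ge\langle z,\mathcal Kz\rangle$.

The right side of (12) is thus at most $\langle\rho_0,F(\mathcal K)\rho_0\rangle$, where

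$$
F(s)=2q(s)-s\,q(s)^2=\frac{1-(1-\eta bs)^{2T}}s .
$$

On the spectrum of $\mathcal K$, the number $y=bs/\Gamma$ lies in $[0,1]$, and $\eta bs=y/2$. Appendix B shows that $1-(1-y/2)^{2T}\le\tanh(Ty)$. Since $\eta(2-\eta\Gamma)=3/(4\Gamma)$, this proves (11). The second claim follows from $V_{bT/\Gamma}\le V_{bT}$ and (7). ∎

**Remark 3.** The comparison cannot be made at a single final time. Let $\mathcal H=\mathbb R^2$, with two equally likely features $\Psi_\pm=(\sqrt{1-s},\pm\sqrt s)$ and initial parameter error $(0,1)$. For small $s$, the NTK weights need order $1/s$ steps. A rule can instead use the first sample to make the error parallel to the other feature, and then finish as soon as that feature is drawn. On the way, its loss rises from $s$ to at least $1/(8s)$. Theorem 1 shows that such excursions are paid for in the time average.

**Remark 4.** A fixed momentum parameter $\beta\in[0,1)$ changes the lower bound by at most a constant. Suppose that $\theta_{t+1}=\theta_t+\beta(\theta_t-\theta_{t-1})-\Delta_t$ with $\theta_{-1}=\theta_0$. Then $(\theta_t-\beta\theta_{t-1})/(1-\beta)$ follows (3) with the rule $c_t/(1-\beta)$. By the triangle inequality, (7) holds with the extra factor $(1-\beta)^2/(1+\beta)^2$.

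### 3.1 Exact Optimality and Uniqueness

For the rest of Section 3, let $b=1$. Let $D$ be the distance from $\theta_0$ to the set $\{\mathcal L=0\}$, with $D=\infty$ if that set is empty. If $D<\infty$, let $\theta^*$ be its nearest point and put $e_t=\theta_t-\theta^*$. Then $\rho_t=Se_t$. Also $e_t\perp\ker G$ almost surely, because the range of $\Psi(x)$ is orthogonal to $\ker G$ (Appendix A).

**Theorem 3 (Total Loss of an Arbitrary Rule).** *Every rule satisfies the following identity in $[0,\infty]$:*

$$
\sum_{t=0}^\infty\mathbb E\,\mathcal L(\theta_t)=D^2+\sum_{t=0}^\infty\mathbb E\|c_t-\rho_t\|^2 .
\tag{13}
$$

*In particular, if $D<\infty$, the NTK weights with $\eta=1$ have total loss $D^2$, and every rule that takes different steps with positive probability has a strictly larger total loss.*

*Proof.* If $D<\infty$, summing the equality (6) with $v=\theta^*$ gives

$$
\mathcal C_T+\mathbb E\|e_T\|^2=D^2+\sum_{t<T}\mathbb E\|c_t-\rho_t\|^2 .
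\tag{14}
$$

So the left side of (13) never exceeds the right side, and we may assume that it is finite.

As $N\to\infty$, the value $V_N(\rho)$ increases to $V_\infty(\rho)=\inf\{\|v\|^2:Sv=\rho\}$, where $\inf\emptyset=\infty$. This follows from the singular value decomposition of $S$. Apply (7), conditionally on $\mathcal F_t$, to the rule started at time $t$. Letting $T\to\infty$ and then $\varepsilon\to0$ gives

$$
\mathbb E\,V_\infty(\rho_t)\le\sum_{k\ge t}\mathbb E\,\mathcal L(\theta_k).
$$

For $t=0$, this shows that $D<\infty$. It follows that $V_\infty(\rho_t)=\|e_t\|^2$, and so $\mathbb E\|e_t\|^2\to0$. Letting $T\to\infty$ in (14) proves (13). ∎

**Remark 5.** The constant $4/3$ is sharp, and no other learning rate $\eta\in(0,2)$ improves it. If $0<D<\infty$, then (13) and (14) give $\mathcal C_T^{\mathrm{NTK}}/V_T\to1/(\eta(2-\eta))$. Now let $\dim\mathcal H<\infty$ and $0\ne\rho_0\in\ker\mathcal K$, so that $V_T=T\|\rho_0\|^2$. Here (12) is an equality with $z=\eta T\rho_0$. Its last term is at most a constant times $\mathbb E\,\mathcal L(\theta_T)$, which is bounded along a subsequence. Hence $\limsup\mathcal C_T^{\mathrm{NTK}}/V_T=2/(2-\eta)$. The larger of the two ratios is at least $4/3$, with equality only at $\eta=1/2$.

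These results can be stated in the language of multi-objective optimization. Let $\mathcal X_1,\dots,\mathcal X_m$ be a partition of $\mathcal X$ into loss terms of positive measure, and let $\mathcal L_i(\theta)=\int_{\mathcal X_i}|\rho_\theta|^2d\mu$. If $n=1$ and $K$ is constant on $\mathcal X_i$, then $\mathcal L_i$ is a multiple of the usual mean squared residual of that term.

**Corollary 1 (Pareto Optimality).** *Compare any rule with the NTK weights at $\eta=\frac12$. For every $T\ge T_\varepsilon$, there is a term $i$ with*

$$
\sum_{t<T}\mathbb E\,\mathcal L_i(\theta_t)\ge\tfrac34(1-\varepsilon)^3\sum_{t<T}\mathbb E\,\mathcal L_i(\theta_t^{\mathrm{NTK}}).
$$

*If $D<\infty$ and the comparison is made at $\eta=1$, no rule lowers the total loss of one term without raising that of another.*

*Proof.* If either claim failed, summing over $i$ would contradict Theorem 2 or Theorem 3. ∎

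One might expect every choice of weights to be optimal for some measure of error, such as its own weighted loss or the $L^2$ error of the solution. The next result shows that only the NTK weights can have this property.

**Theorem 4 (Uniqueness Across Error Measures).** *Let $\mathcal H$ be finite-dimensional, let $G$ be invertible, and suppose that $\mathcal L(\theta^*)=0$. Let $Q$ be any positive definite operator. Suppose that weights $\Lambda(x)$, depending only on the sample, minimize $\sum_t\mathbb E\langle e_t,Qe_t\rangle$ over all rules from every starting point. Then $\Lambda(x)=K(x)^{-1}$ almost surely.*

*Proof.* The minimum is finite by Theorem 3, since $Q$ is bounded by a multiple of $G$. Under the weights $\Lambda$, each $e_t$ is linear in $e_0$. Their cost is therefore $\langle e_0,Pe_0\rangle$ for some $P\succeq Q$.

A rule that begins with an arbitrary $c\in L^2$ and then uses $\Lambda$ has cost

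$$
\langle e_0,Qe_0\rangle+\int\langle e_0-\Psi c,P(e_0-\Psi c)\rangle\,d\mu .
$$

The unique minimizer is $c=(\Psi^*P\Psi)^{-1}\Psi^*Pe_0$. By optimality, it equals the first step $K^{1/2}\Lambda K^{1/2}\Psi^*e_0$ of the given weights. Letting $e_0$ run through a basis, we obtain

$$
K^{1/2}\Lambda K^{1/2}\Psi^*=(\Psi^*P\Psi)^{-1}\Psi^*P\qquad\text{almost surely.}
$$

Multiplying on the right by $\Psi$ gives $K^{1/2}\Lambda K^{1/2}=I$. ∎

### 3.2 Fast Convergence Rates

A time average does not distinguish between rates faster than $1/t$. To compare such rates, we give more importance to late times and consider

$$
\mathcal C^{(a)}=\sum_{t\ge0}(t+1)^a\,\mathbb E\,\mathcal L(\theta_t),\qquad a>0 .
$$

Finiteness of this sum corresponds to a rate of about $t^{-1-a}$. Let $(v_j)$ be an orthonormal basis of $(\ker G)^\perp$ with $Gv_j=s_jv_j$, and define

$$
\|v\|_a^2=\sum_js_j^{-a}\langle v,v_j\rangle^2,
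\qquad
R_a=\operatorname*{ess\,sup}_x\ \sup_{|y|=1}\|\Psi(x)y\|_a^2 .
$$

**Theorem 5 (Optimality at Fast Rates).** *Let $a\in(0,1)$. If a rule has $\mathcal C^{(a)}<\infty$, then $D<\infty$ and*

$$
\|e_0\|_a^2\le\frac{34}{1-a}\,\mathcal C^{(a)} .
\tag{15}
$$

*If $D$ and $R_a$ are finite, the NTK weights with $\eta=1$ satisfy*

$$
\mathcal C^{(a)}_{\mathrm{NTK}}\le\|e_0\|_a^2+R_aD^2\le\Big(\frac{34}{1-a}+R_a\Big)\inf_{\text{all rules}}\mathcal C^{(a)} .
\tag{16}
$$

*Proof.* Theorem 3 gives $D^2\le\mathcal C^{(a)}$. Applied from time $t$, it also gives $\sum_{k\ge t}\mathbb E\|c_k-\rho_k\|^2\le\sum_{k\ge t}\mathbb E\|\rho_k\|^2$. Hence $\sum_{k\ge t}\mathbb E\|c_k\|^2\le4\sum_{k\ge t}\mathbb E\|\rho_k\|^2$. Multiplying by $\omega_t=(t+1)^a-t^a$ and summing over $t$, we find

$$
\sum_t(t+1)^a\,\mathbb E\|c_t\|^2\le4\,\mathcal C^{(a)} .
\tag{17}
$$

This step is valid for every $a>0$.

The functions $u_j=Sv_j/\sqrt{s_j}$ are orthonormal. Fix $j$, and put $s=s_j$, $y_t=\langle\mathbb Ee_t,v_j\rangle$ and $z_t=\langle\mathbb Ec_t,u_j\rangle$. Then $y_t-y_{t+1}=\sqrt s\,z_t$. Let $N=\lceil1/s\rceil\le2/s$, so that $\sum_{k<2N}(k+1)^{-a}\le4s^{a-1}/(1-a)$. For $N\le t<2N$, the Cauchy–Schwarz inequality gives

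$$
y_0^2\le2y_t^2+\frac{8s^a}{1-a}\sum_k(k+1)^az_k^2 .
$$

We average over these $t$, using $1/N\le s$ and $(t+1)^a\ge s^{-a}$, and obtain

$$
s^{-a}y_0^2\le2\sum_t(t+1)^a\,s\,y_t^2+\frac8{1-a}\sum_t(t+1)^az_t^2 .
$$

Summed over $j$, the quantities $s\,y_t^2$ and $z_t^2$ are at most $\mathbb E\|\rho_t\|^2$ and $\mathbb E\|c_t\|^2$, respectively. Together with (17), this proves (15).

For the NTK weights, Theorem 3 gives $\mathbb E\|e_t\|^2=\sum_{k\ge t}\mathbb E\,\mathcal L(\theta_k)$. Therefore $\mathcal C^{(a)}_{\mathrm{NTK}}=\sum_t\omega_t\mathbb E\|e_t\|^2$. Moreover, $e_{t+1}=(I-G)e_t-(\Delta_t-\mathbb E_t\Delta_t)$. Martingale differences are orthogonal, and a variance is at most a second moment, so

$$
\mathbb E\|e_t\|^2\le\|(I-G)^te_0\|^2+\sum_{k<t}\mathbb E\|(I-G)^{t-1-k}\Delta_k\|^2 .
$$

Summation by parts and Jensen's inequality for the geometric distribution give

$$
\sum_t\omega_t(1-s)^{2t}\le\sum_t\omega_t(1-s)^t=\sum_t(t+1)^a\,s(1-s)^t\le s^{-a}.
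$$

Since $\omega_t$ is decreasing, it follows that

$$
\mathcal C^{(a)}_{\mathrm{NTK}}\le\|e_0\|_a^2+\sum_k\mathbb E\|\Delta_k\|_a^2\le\|e_0\|_a^2+R_a\sum_k\mathbb E\,\mathcal L(\theta_k)=\|e_0\|_a^2+R_aD^2 .
$$

The second inequality in (16) follows from (15) and $D^2\le\mathcal C^{(a)}$. ∎

Call a kernel with $n=1$ *homogeneous* if, for each eigenspace of $G$, the norm of the projection of $\Psi(x)$ onto it is almost surely constant. Translation-invariant kernels on a torus with uniform sampling are examples. In this case $\|\Psi(x)\|_a^2=\sum_js_j^{1-a}$ almost surely, and the condition on $R_a$ can be removed.

**Corollary 2 (No Rule Improves the Exponent).** *Let the kernel be homogeneous and of infinite rank, and let $\rho_0\ne0$. For $a\in(0,1)$, if some rule has $\mathcal C^{(a)}<\infty$, then so do the NTK weights with $\eta=1$. For $a>1$, no rule has $\mathcal C^{(a)}<\infty$.*

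*Proof.* Suppose that a rule has $\mathcal C^{(a)}<\infty$ with $a\ne1$, and put $a'=\min\{a,1\}$. If $a<1$, then $\|e_0\|_{a'}<\infty$ by (15). If $a>1$, then (17) gives $\sum_t\|\mathbb Ec_t\|<\infty$. Since $\mathbb Ee_t\to0$, we get $e_0=S^*\sum_t\mathbb Ec_t$, and again $\|e_0\|_{a'}<\infty$.

The same argument, conditionally on $\mathcal F_t$, shows that $\|e_t\|_{a'}<\infty$ almost surely for every $t$. Each step $\Delta_t$ is thus a multiple of $\Psi(x_{t,1})$ with $\|\Delta_t\|_{a'}<\infty$. The steps cannot all vanish, because $\rho_0\ne0$. Hence $R_{a'}=\sum_js_j^{1-a'}<\infty$. For $a<1$, we conclude by (16). For $a>1$, this contradicts the infinite rank. ∎

### 3.3 Moving Kernels

For a nonlinear PDE or a nonlinear network, the Jacobian depends on $\theta$. We then define $K_\theta$, $\Psi_\theta$, $S_\theta$, $\rho_\theta$ and $\mathcal L(\theta)$ from the Jacobian at $\theta$, and we use the current values in (3) and (4). The weights are thus recomputed at every step. We obtain a local comparison under a version of the tangential cone condition [24].

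**Theorem 6 (Local Optimality with a Moving Kernel).** *Let $B$ be a ball of radius $r$ around a zero $\theta^*$ of $\mathcal L$, and let $\theta_0\in B$. Suppose that for some $\nu<1$,*

$$
\|\rho_\theta-S_\theta(\theta-\theta^*)\|\le\nu\|\rho_\theta\|<\infty\qquad\text{for all }\theta\in B .
$$

*Every rule whose iterates stay in $B$ and converge to $\theta^*$ almost surely satisfies*

$$
\sum_t\mathbb E\,\mathcal L(\theta_t)\ge\frac{\|\theta_0-\theta^*\|^2}{(1+\nu)^2}.
$$

*For the NTK weights with $\eta=1-\nu$, the exit time $\tau$ from $B$ satisfies*

$$
\mathbb E\sum_{t<\tau}\mathcal L(\theta_t)\le\frac{\|\theta_0-\theta^*\|^2}{(1-\nu)^2},
\qquad
\mathbb P(\tau<\infty)\le\frac{\|\theta_0-\theta^*\|^2}{r^2}.
$$

*Proof.* With $e_t=\theta_t-\theta^*$, we have $\mathbb E_t\|e_{t+1}\|^2=\|e_t\|^2-2\langle c_t,S_{\theta_t}e_t\rangle+\|c_t\|^2$. For $\theta_t\in B$, this is at least

$$
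\|e_t\|^2-\|S_{\theta_t}e_t\|^2\ge\|e_t\|^2-(1+\nu)^2\mathcal L(\theta_t).
$$

Summing and using dominated convergence proves the first claim.

For $c_t=(1-\nu)\rho_t$, the bound $\langle\rho_t,S_{\theta_t}e_t\rangle\ge(1-\nu)\|\rho_t\|^2$ gives $\mathbb E_t\|e_{t+1}\|^2\le\|e_t\|^2-(1-\nu)^2\mathcal L(\theta_t)$ for $t<\tau$. Summing proves the second claim. The third is the maximal inequality for the nonnegative supermartingale $\|e_{t\wedge\tau}\|^2$. ∎

**Remark 6.** Consider a smooth residual at finite width, with $\mathcal X$ compact, $K_{\theta^*}(x)$ invertible everywhere, and $S_{\theta^*}$ injective. Taylor's theorem then gives the hypothesis with $\nu=O(r)$. The ratio of the two loss bounds tends to one as the ball shrinks.

## 4 Trace Weights from Sketches

We return to the kernel regime, with $n=1$ and any batch size $b$. Computing $K(x)$ at every point of a batch is expensive, so we now use one weight per loss term and estimate it by sketching. Let $\chi\ge1$ measure the variation of the NTK diagonal within a term:

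$$
k_i\le K(x)\le\chi k_i\qquad\text{for }x\in\mathcal X_i .
$$

The constants $k_i>0$ are unknown, and their ratios may be arbitrarily large.

### 4.1 Practical Algorithm with Moving Average

If a batch has $b_i\ge1$ points in $\mathcal X_i$, we draw $g\sim N(0,I_{b_i})$ and form

$$
Y_i=\frac{g^\top K_{ii}\,g}{b_i}=\frac1{b_i}\Big\|\sum_{x_j\in\mathcal X_i}g_j\nabla_\theta\mathcal R(\theta;x_j)\Big\|^2 .
\tag{18}
$$

This costs one backward pass with random weights, as in the predictor step of [1]. We sketch each term separately so that the estimate is never negative. The moving average below is also taken from [1].

**Algorithm 1 (Gradient Descent with Sketched Trace Weights).** *Input:* $\alpha\in(0,1]$ and the number of steps $T$.

1. For each $i$, let $Z_i$ be the mean of $\lceil1/\alpha\rceil$ independent estimates (18).
2. For $t=0,\dots,T-1$:
   - set $\lambda_i=1/(2\chi\Gamma Z_i)$ for each $i$;
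   - draw a batch and take a gradient step with weight $\lambda_i$ on $\mathcal X_i$;
   - for each term present in the batch, compute $Y_i$ and set $Z_i\leftarrow(1-\alpha)Z_i+\alpha Y_i$.

**Theorem 7 (Near-Optimality of Sketched Weights).** *Let $\zeta\in(0,1)$ and $\alpha\le1/(16\log(2mT/\zeta))$. There is an event $E$ of probability at least $1-\zeta$ such that Algorithm 1 satisfies*

$$
\mathbb E\Big[\mathbf 1_E\;b\sum_{t<T}\mathcal L(\theta_t)\Big]\le16\,\chi^2\,\Gamma\,V_{bT/\Gamma}.
\tag{19}
$$

*For $T\ge T_\varepsilon$, this is at most $16\chi^2\Gamma(1-\varepsilon)^{-3}$ times the cumulative loss of any rule.*

*Proof.* Condition on all collocation points. After diagonalizing $K_{ii}$, each $Y_i$ equals $\operatorname{Tr}K_{ii}/b_i\in[k_i,\chi k_i]$ times a convex combination of independent $\chi^2_1$ variables. At any step, $Z_i$ is a convex combination of such estimates with coefficients at most $\alpha$. Therefore $k_iU\le Z_i\le\chi k_iU$, where $U=\sum_l\pi_l\xi_l^2$, the $\xi_l$ are independent standard Gaussians, $\sum_l\pi_l=1$, and $0\le\pi_l\le\alpha$.

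By [25, Lemma 1], for each $y>0$ we have

$$
-2\|\pi\|_2\sqrt y\le U-1\le2\|\pi\|_2\sqrt y+2\|\pi\|_\infty\,y
$$

with probability at least $1-2e^{-y}$. Since $\|\pi\|_2^2\le\alpha$, the choice $y=1/(16\alpha)$ gives $U\in[\frac12,2]$. Let $E$ be the event that this holds for all $m$ terms and all $T$ steps. Then $\mathbb P(E)\ge1-\zeta$.

The algorithm is the iteration (3) with $c_t=w_t\rho_t$, where $w_t(x)=\lambda_iK(x)$ on $\mathcal X_i$. On $E$,

$$
\frac1{4\chi^2\Gamma}\le w_t(x)\le\frac1\Gamma .
$$

Clipping $w_t$ to this interval defines a rule that agrees with the algorithm on $E$. It is enough to bound the cumulative loss $\mathcal C_T$ of the clipped rule.

In (6), we use $\Gamma\|w_t\rho_t\|^2\le\langle w_t\rho_t,\rho_t\rangle$ and $2\langle w_t\rho_t,\rho_v\rangle\le\frac12\langle w_t\rho_t,\rho_t\rangle+\frac2\Gamma\|\rho_v\|^2$. This gives

$$
\mathbb E_t\|\theta_{t+1}-v\|^2\le\|\theta_t-v\|^2-\frac b{8\chi^2\Gamma}\|\rho_t\|^2+\frac{2b}\Gamma\|\rho_v\|^2 .
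$$

Sum over $t$ and minimize over $v$. With $N=bT/\Gamma$, we obtain

$$
\frac{\mathcal C_T}{8\chi^2\Gamma}\le\min_v\big(\|v-\theta_0\|^2+2N\|\rho_v\|^2\big)=\big\langle\rho_0,2N(I+2N\mathcal K)^{-1}\rho_0\big\rangle\le2V_N .
$$

The last step uses $y/(1+y)\le\tanh y$. This proves (19), and the comparison follows from (7). ∎

### 4.2 Large Batches

The factor $\Gamma$ grows once the batch is larger than the effective rank of the kernel. Against the rules that keep one weight per term and respect the classical stability limit, this growth disappears.

Call a rule *termwise stable* if at each step it uses nonnegative weights $\lambda_1,\dots,\lambda_m$ for which the Hessian of the expected weighted batch loss,

$$
H=b\sum_i\lambda_i\int_{\mathcal X_i}J^*J\,d\mu,
$$

satisfies $\|H\|\le2$. Define

$$
G_i=\int_{\mathcal X_i}\Psi\Psi^*\,d\mu,\qquad \gamma=\frac{\|G\|}{\min_i\|G_i\|}.
$$

The number $\gamma$ depends neither on the batch size nor on the scales $k_i$. It is at most $\max_ir_i/\mu(\mathcal X_i)$, where $r_i=\operatorname{Tr}G_i/\|G_i\|$ is the effective rank of term $i$.

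**Theorem 8 (Near-Optimality at Every Batch Size).** *For every $b$, every $T\ge T_{1/5}$, and every termwise stable rule,*

$$
\Gamma\,V_{bT/\Gamma}\le6\chi\gamma\,\mathcal C_T .
$$

*Hence the weights of Theorem 2 are within a factor $8\chi\gamma$ of every such rule, and the bound (19) is within a factor $96\chi^3\gamma$.*

*Proof.* Since $H\succeq b\lambda_ik_iG_i$, stability implies $\lambda_iK(x)\le M$ on $\mathcal X_i$, where $M=2\chi\gamma/(b\|G\|)$. Thus $\|c_t\|\le M\|\rho_t\|$. Also $M\ge1/\Gamma$.

Let $p_k(s)=\tanh(Mbks)/(2M)$, with $h_k$ and $W_k$ as in Theorem 1. By concavity, $h_{k+1}-h_k\le b/2-2bM^2p_k^2$. Dropping the last two terms of (5), we obtain

$$
\begin{aligned}
b\|\rho_t\|^2+\mathbb E_tW_k(\rho_{t+1})
&\ge W_k(\rho_t)+\frac b2\|\rho_t\|^2+\frac b{2M^2}\|c_t\|^2-2b\langle p_k(\mathcal K)\rho_t,c_t\rangle\\
&\ge W_k(\rho_t)+\frac b2\|\rho_t\|^2-2bM^2\|p_k(\mathcal K)\rho_t\|^2\ \ge\ W_{k+1}(\rho_t).
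\end{aligned}
$$

Summing as before gives $\mathcal C_T\ge V_{MbT}/(2M)$. Therefore $b\|G\|V_{bT/\Gamma}\le4\chi\gamma\,\mathcal C_T$. Theorem 1 with $\varepsilon=1/5$ gives $V_{bT/\Gamma}\le2\,\mathcal C_T$. We add these two bounds and use $\Gamma\le1+b\|G\|$ and $\chi\gamma\ge1$. ∎

## 5 Examples

We illustrate the results on two problems that can be treated by hand, both with $b=1$.

### 5.1 Spectral Bias in a Periodic Problem

Consider $-\Delta u+u=f$ on the torus $(\mathbb R/2\pi\mathbb Z)^d$ with uniform sampling. Let the model have a translation-invariant kernel with Fourier coefficients $e^{-|j|^2}$, $j\in\mathbb Z^d$. Then $K=\sum_j(1+|j|^2)^2e^{-|j|^2}$ is constant, and $\mathcal K$ has the eigenvalues $s_j=(1+|j|^2)^2e^{-|j|^2}/K$.

Let $\widehat r_j$ be the Fourier coefficients of the initial residual. Theorem 1 gives

$$
\inf_{\text{all rules}}\ \frac1T\sum_{t<T}\mathbb E\|\mathcal R(\theta_t;\cdot)\|^2=(1+o(1))\sum_j|\widehat r_j|^2\,\frac{\tanh(Ts_j)}{Ts_j}.
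$$

Frequencies with $s_j\le1/T$ contribute at least a fraction $\tanh1$ of their energy, while those with $s_j\ge T^{-1/2}$ contribute $O(T^{-1/2})$ in total. If $|\widehat r_j|^2\asymp(1+|j|)^{-d-2\sigma}$ with $\sigma>0$, the optimum is therefore of order $(\log T)^{-\sigma}$. No pointwise adaptive weighting improves this logarithmic rate.

### 5.2 Laplace Equation with Dirichlet Data

Consider $-\kappa\Delta u=0$ in a bounded domain of $\mathbb R^d$, with $u=g$ on the boundary and $u_{\theta_0}=0$. Let the model have the Gaussian kernel $\exp(-|x-y|^2/(2\ell^2))$. Then $K(x)=1$ on the boundary and $K(x)=A$ in the interior, where $A=\kappa^2d(d+2)/\ell^4$. Thus $\chi=1$. With equal numbers of interior and boundary points, the trace formula of [2] gives $\lambda_B/\lambda_D=A$, which is exactly the ratio in (4). Corollary 1 applies directly to the usual interior and boundary losses.

In contrast, take one common weight $\lambda\le\min\{1,1/A\}$, so that no step overshoots, and put $w=\lambda K\le1$. Since $\rho_0$ vanishes in the interior, (6) with $v=\theta_0$ gives

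$$
\mathbb E\|\theta_t-\theta_0\|^2\le t\,\langle w\rho_0,\rho_0\rangle\le\frac tA\,\mathcal L(\theta_0).
$$

As $\|S\|\le1$, it follows that $\mathbb E\,\mathcal L(\theta_t)\ge\mathcal L(\theta_0)/4$ for all $t\le A/4$. Training with equal weights therefore stalls for a time that grows like $\kappa^2$, whereas the iterates with NTK weights do not depend on $\kappa$.

## 6 Conclusion

For gradient descent with resampled points in the kernel regime, we identified the best time-averaged loss that adaptive weighting can attain with one sample per step. The NTK weights reach it within the sharp factor $4/3$, and they are exactly optimal for the total loss when the solution can be represented. Trace weights obtained from a moving average of sketches inherit the guarantee up to explicit factors.

The results have three limits. The sharp constants require one sample per step, and for large batches the comparison that is uniform in the batch size covers only termwise stable rules. For moving kernels the result is local, so it remains open whether weights can gain more by steering feature learning. Finally, we have not treated Adam or methods with long memory, which can accelerate stochastic least squares [26]. Within the setting studied here, the results direct the search for larger gains toward the kernel, the sampling distribution, the coupling between points, and the optimizer.

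## Appendix A. Proof of Lemma 1

Let $P_0$ be the orthogonal projection onto $\ker G$. Then $\int\|P_0\Psi\|_F^2\,d\mu=\operatorname{Tr}(P_0G)=0$, so $P_0\Psi(x)=0$ almost surely. We may therefore replace $\mathbf 1_{[0,s)}(G)$ by $\mathbf 1_{(0,s)}(G)$ in the definition of $\delta(s)$.

These projections tend to zero strongly as $s\downarrow0$. Since they have norm at most one, the convergence is uniform on compact subsets of $\mathcal H$. By Assumption 1, the $n$ columns of $\Psi(x)$ lie almost surely in such a set. ∎

## Appendix B. Two Inequalities for the Hyperbolic Tangent

For $y\ge0$, the bound $e^{2y}\ge1+2y$ gives

$$
\tanh y=1-\frac2{e^{2y}+1}\ge\frac y{1+y}.
$$

Next, let $y\in[0,1]$. A comparison of Taylor coefficients gives $y\cosh y\le(1+y^2/3)\sinh y$. Hence

$$
\tanh y\ge\frac y{1+y^2/3}\ge y-\frac{y^2}4,
$$

where the last step reduces to $(1-y)(3-y)\ge0$. In other words, $1-\tanh y\le(1-y/2)^2$.

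For $u,v\ge0$, the addition formula gives $1-\tanh(u+v)\le(1-\tanh u)(1-\tanh v)$. By induction, $1-\tanh(Ty)\le(1-y/2)^{2T}$ for every integer $T\ge1$. ∎

## References

[1] M. Hirsch and F. Pichi. Convergence and sketching-based efficient computation of neural tangent kernel weights in physics-based loss. arXiv:2511.15530, 2025.

[2] S. Wang, X. Yu, and P. Perdikaris. When and why PINNs fail to train: A neural tangent kernel perspective. *J. Comput. Phys.* 449, 2022.

[3] M. Raissi, P. Perdikaris, and G. E. Karniadakis. Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. *J. Comput. Phys.* 378, 2019.

[4] A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

[5] S. Wang, Y. Teng, and P. Perdikaris. Understanding and mitigating gradient flow pathologies in physics-informed neural networks. *SIAM J. Sci. Comput.* 43, 2021.

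[6] L. McClenny and U. Braga-Neto. Self-adaptive physics-informed neural networks. *J. Comput. Phys.* 474, 2023.

[7] S. Anagnostopoulos, J. D. Toscano, N. Stergiopulos, and G. E. Karniadakis. Residual-based attention in physics-informed neural networks. *Comput. Methods Appl. Mech. Engrg.* 421, 2024.

[8] S. Wang, S. Sankaran, and P. Perdikaris. Respecting causality for training physics-informed neural networks. *Comput. Methods Appl. Mech. Engrg.* 421, 2024.

[9] S. Wang, H. Wang, and P. Perdikaris. Improved architectures and training algorithms for deep operator networks. *J. Sci. Comput.* 92, 2022.

[10] K. von Bargen, H. Ebrahimy, and T. Römer. PINNeval: A comprehensive evaluation standard for physics-informed neural networks. arXiv:2611.08559, 2026.

[11] R. van der Meer, C. Oosterlee, and A. Borovykh. Optimally weighted loss functions for solving PDEs with neural networks. *J. Comput. Appl. Math.* 405, 2022.

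[12] T. De Ryck, F. Bonnet, S. Mishra, and E. de Bézenac. An operator preconditioning perspective on training in physics-informed machine learning. *ICLR*, 2024.

[13] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, and K. Tian. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265, 2023.

[14] Z. Lyu. Checkable NTK positivity and finite-width gradient descent for scalar- and vector-valued PINNs with strong-form, weak-form, and nonlocal linear constraints. arXiv:2610.04357, 2026.

[15] J. Sirignano, K. Spiliopoulos, and S. Cohen. Global convergence of DGM and PINN algorithms for solving nonlinear PDEs. arXiv:2607.24726, 2026.

[16] T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.* 15, 2009.

[17] P. Richtárik and M. Takáč. Stochastic reformulations of linear systems: Algorithms and convergence theory. *SIAM J. Matrix Anal. Appl.* 41, 2020.

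[18] N. Cesa-Bianchi, P. Long, and M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Networks* 7, 1996.

[19] B. Hassibi, A. Sayed, and T. Kailath. $H^\infty$ optimality of the LMS algorithm. *IEEE Trans. Signal Process.* 44, 1996.

[20] R. Berthier, F. Bach, and P. Gaillard. Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model. *NeurIPS*, 2020.

[21] W. Liu, Z. Liu, H. Wang, L. Paull, B. Schölkopf, and A. Weller. Iterative teaching by label synthesis. *NeurIPS*, 2021.

[22] Q. Li, C. Tai, and W. E. Stochastic modified equations and adaptive stochastic gradient algorithms. *ICML*, 2017.

[23] W. L. De Koning. Infinite horizon optimal control of linear discrete time systems with stochastic parameters. *Automatica* 18, 1982.

[24] M. Hanke, A. Neubauer, and O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numer. Math.* 72, 1995.

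[25] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 2000.

[26] P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford. Accelerating stochastic gradient descent for least squares regression. *COLT*, 2018.
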